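\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\ibox}[1]{\left\llbracket #1 \right\rrbracket}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZN}{\mathbb{Z}_N}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathcal{P}}
\renewcommand{\SS}{\mathcal{S}}
\newcommand{\Th}{\hat{\Theta}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\plog}{\operatorname{polylog}}
\newcommand{\qed}{\hfill$\square$}

\title{\LARGE \bf A Square-Root Law for the Conservatism of Data-Driven\\ Robust Predictive Control under Symmetric Constraints}
\author{Claude}
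\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much noise tolerance must be given up to control an unknown linear system from data in polynomial time. The disturbance lies in a full-dimensional box, the constraints are symmetric polytopes and, as in tube-based control, the matrices allowed by the data are treated as time-varying. The benchmark is the largest set that any nonlinear feedback can make robustly $\lambda$-contractive. A controller solving one quadratic program per step is shown to satisfy the constraints forever from any fixed proper fraction of this set, when the set is defined with a noise bound larger by $\sqrt N$ times logarithmic factors. Here $N$ is the number of steps in which contraction at rate $\lambda$ shrinks the state constraints into a quarter of the disturbance box. The system dimension and the data length enter only through the logarithms. Unless NP has quasi-polynomial algorithms, no deterministic polynomial-time controller lowers the exponent $1/2$. Under the same hypothesis, no comparable guarantee is possible for polynomial-time schemes that certify safety in advance, or for interval matrices whose radius has rank two instead of the rank one of the data-driven model.
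\end{abstract}

\section{Introduction}\label{sec:introduction}

A predictive controller designed from noisy data has to enforce its constraints on every system that could have produced those data. Many such designs have followed \cite{coulson,berberich}. For bounded process disturbances, the candidate systems can be enclosed in a matrix zonotope \cite{alanwar}, and their trajectories in a tube \cite{russo,farjadnia}. Recent developments include richer terminal sets \cite{zhang} and tubes for noisy Hankel predictors \cite{wang}. Quartullo, Garulli and Leomanni \cite{qgl} use an interval matrix, which leads to linear constraints whose coefficients are computed offline. They assess conservatism by recording how the feasible domain shrinks as the noise bound grows, and they leave open the trade-off between conservatism and computational load.

These works provide sufficient conditions. They do not tell whether another controller, based on another description of the uncertainty, could tolerate far more noise. The best possible controller is described by contractive sets \cite{blanchini} or by min-max feedback policies \cite{scokaert}, whose size can be exponential. Known comparisons with this optimum deteriorate with the dimension, even if the model is known. Affine policies are optimal in certain scalar problems \cite{bip}, but they can lose almost the square root of the dimension with only two stages \cite{bg}. The guarantee in \cite{kulmburg} for the standard zonotope containment test grows as the square root of the number of generators. To our knowledge, no tractable data-driven controller with hard constraints has been shown to compete with all nonlinear feedback laws with only a logarithmic dependence on the dimension.

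This paper gives such a controller, for box disturbances and symmetric polytopic constraints, with the uncertain matrices treated as time-varying. The starting point is that the radius of the data-driven interval matrix of \cite{qgl} has rank one. Model error therefore changes the size of the disturbance box, but not its shape. Conservatism is measured by the factor by which the noise bound must be enlarged so that the controller is safe on a prescribed fraction of the maximal contractive set. The horizon $N$ is tied to the contraction rate of that set. The contributions are the following: i) a controller with conservatism $\sqrt N$ up to logarithms, which needs no robustly stabilizing gain and no invariant terminal set; ii) a proof that no deterministic polynomial-time controller attains a smaller exponent; iii) a proof that the logarithmic dependence on the dimension is lost if safety has to be certified in advance, or if the radius has rank two. Results ii) and iii) assume that NP has no quasi-polynomial algorithms.

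Several tools are borrowed. Adding up one response per past disturbance is the principle of disturbance feedback \cite{goulart}, although the responses used here are nonlinear. They are selected by the exponential weighting rule of online load balancing \cite{aspnes}. The main step is to show that good responses exist although the size of the disturbance depends on the control action. It uses martingale inequalities in uniformly convex spaces \cite{pisier,bcl}. The lower bounds combine a variant of the cut gadget of \cite{gtw}, amplification by tensor products as in \cite{bv}, and the selection argument of \cite{selman}.

Section \ref{sec:notation} fixes the notation, and Section \ref{sec:problem} defines the uncertainty models and the benchmark. The controller and its guarantee are in Section \ref{sec:controller}, and the lower bounds are in Section \ref{sec:limits}. Section \ref{sec:conclusions} concludes. The longer proofs are collected in the Appendix.

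\section{Notation and preliminaries}\label{sec:notation}

Minkowski addition is denoted by $\oplus$. Absolute values and inequalities act entrywise, and $\ibox{\Delta}=\{M:\,|M|\le\Delta\}$. The remainder of an integer $a$ modulo $N$ is $[a]\in\ZN=\{0,\dots,N-1\}$. We write $\plog K$ for a quantity bounded by a fixed polynomial in $\log K$. The class of problems solvable in deterministic time $2^{\plog K}$ on inputs of length $K$ is denoted by QP.

Model error will be measured by norms of the form
\begin{equation}\label{eq:nu}
\nu(\xi)=\min\{\|g\|_1:\;Fg=C\xi\},
\end{equation}
where $C$ has full column rank, and $F$ has full row rank and at most $T$ columns.

Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs, and let $\EE_t$ be the expectation given $\epsilon_1,\dots,\epsilon_t$, with $\EE_0=\EE$. The next result is a standard consequence of uniform convexity.

\begin{proposition}\label{prop:mart}
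Let the vector $\zeta$ be a function of $\epsilon_1,\dots,\epsilon_\tau$, and let $D_t=\EE_t\zeta-\EE_{t-1}\zeta$. Then, for every vector $h$,
\begin{align}
\textstyle\sum_{t=1}^\tau\EE(h^\top D_t)^2&\le\EE(h^\top\zeta)^2,\label{eq:mart1}\\
\textstyle\sum_{t=1}^\tau\EE\,\nu(D_t)^2&\le\Gamma\,\EE\,\nu(\zeta)^2,\label{eq:mart2}
\end{align}
where $\Gamma=\mathrm e^2(1+\ln T)$.
\end{proposition}
\emph{Proof.} Given in the Appendix.

\section{Problem Formulation}\label{sec:problem}

The plant is
\begin{equation}\label{eq:sys}
x(k+1)=\Theta\,\xi(k)+w(k),\qquad \xi(k)=(x(k),u(k)),
\end{equation}
where the state $x(k)\in\RR^n$ is measured, $u(k)\in\RR^m$ is the input, and $\Theta=[A\;\;B]$ is unknown. The disturbance satisfies $w(k)\in\WW=\ibox{\overline w}$, with $\overline w>0$. We set $\Pi=[I\;\;0]$, so that $\Pi\xi=x$. The constraint to be enforced is
\begin{equation}\label{eq:constraint}
\xi(k)\in\ZZ=\XX\times\UU=\{\xi:\,|h_j^\top\xi|\le1,\;j=1,\dots,q\},
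\end{equation}
where $\ZZ$ is bounded.

The data are $T$ transitions of \eqref{eq:sys}, which need not be consecutive. Their state-input vectors are the columns of $\Phi$, which has rank $n+m$, and their successor states are the columns of $X_+$. The matrices that explain the data with noise bound $\kappa\overline w$ form the polytope
$$
\Sigma(\kappa)=\{\Theta':\;|X_+-\Theta'\Phi|\le\kappa\,\overline w\,\1^\top\}.
$$

\subsection{Data-driven Uncertainty Models}

Given a matrix $\Th$ and a norm \eqref{eq:nu}, the \emph{uncertain system at level $\kappa$} is
\begin{equation}\label{eq:model}
x(k+1)\in\Th\xi(k)\oplus\kappa\,\sigma(\xi(k))\,\WW,\qquad\sigma=1+\nu .
\end{equation}
Three choices are of interest, where $\Phi^\dag$ is the pseudoinverse of $\Phi$ and $d=|\Phi^\dag|^\top\1$:
\begin{itemize}
\item[(a)] $\Th=X_+\Phi^\dag$ and $\nu(\xi)=d^\top|\xi|$;
\item[(b)] $\Th=X_+\Phi^\dag$ and $\nu(\xi)=\|\Phi^\dag\xi\|_1$;
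\item[(c)] any $\Th\in\Sigma(1)$, with $F=\Phi$ and $C=2I$ in \eqref{eq:nu}.
\end{itemize}
In case (a), the successors in \eqref{eq:model} are exactly those produced by the interval matrix $\Th\oplus\ibox{\kappa\overline w d^\top}$ and a disturbance in $\kappa\WW$. This is the data-driven model of \cite{qgl} for the noise bound $\kappa\overline w$. Case (b) corresponds in the same way to the matrix zonotope of \cite{alanwar}. Case (c) represents the set-membership polytope itself, up to a constant factor in the noise bound.

\begin{proposition}\label{prop:models}
In all three cases, the plant \eqref{eq:sys} satisfies \eqref{eq:model} with $\kappa=1$. In case (c), for all $\xi$ and $\kappa\geq0$,
\begin{equation}\label{eq:sandwich}
\Th\xi\oplus\kappa\,\sigma(\xi)\WW\subseteq\Sigma(2\kappa+1)\,\xi\oplus\kappa\WW .
\end{equation}
\end{proposition}
\emph{Proof.} The columns of $W=X_+-\Theta\Phi$ lie in $\WW$. In cases (a) and (b), $(\Theta-\Th)\xi=-W\Phi^\dag\xi\in\|\Phi^\dag\xi\|_1\WW$, and $\|\Phi^\dag\xi\|_1\le d^\top|\xi|$. In case (c), the columns of $(\Theta-\Th)\Phi$ lie in $2\WW$, so that $\Phi g=2\xi$ implies $(\Theta-\Th)\xi\in\|g\|_1\WW$.

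For \eqref{eq:sandwich}, linear programming duality gives a vector $\theta$ with $\|\Phi^\top\theta\|_\infty\le2$ and $\theta^\top\xi=\nu(\xi)$. For every $w\in\WW$, the matrix $\Theta'=\Th+\kappa w\theta^\top$ belongs to $\Sigma(2\kappa+1)$, and $\Theta'\xi+\kappa w=\Th\xi+\kappa\sigma(\xi)w$. \qed

\subsection{Benchmark and Conservatism}

Let $0<\lambda\le1$. A set $\SS$ is \emph{$(\lambda,\kappa)$-contractive} if for every $x\in\SS$ there is an input $u$ such that $\xi=(x,u)$ satisfies
\begin{equation}\label{eq:contractive}
\xi\in\ZZ,\qquad\Th\xi\oplus\kappa\,\sigma(\xi)\WW\subseteq\lambda\SS .
\end{equation}
The union $\CC(\lambda,\kappa)$ of all such sets has the same property, and it shrinks as $\kappa$ grows. No restriction is placed on the shape of $\SS$ or on the cost of computing $u$. The prediction horizon is chosen as follows.

\begin{assumption}\label{as:N}
The rate $\lambda<1$ and the integer $N\geq1$ satisfy $\lambda^N\XX\subseteq\frac14\WW$.
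\end{assumption}

If $\XX\subseteq R\WW$ with $R\geq1$, one can take $N=\lceil\ln(4R)/(1-\lambda)\rceil$.

Fix $\eta\in(0,1)$. A controller has \emph{conservatism} $\kappa$ if, whenever $x(0)\in(1-\eta)\,\CC(\lambda,\kappa)$, it enforces \eqref{eq:constraint} for all $k\ge0$ along every trajectory of \eqref{eq:model} at level $1$.

Every controller that is safe forever gives rise to a contractive set, possibly with a long horizon. Indeed, suppose that it is safe at level $2\kappa$, and let $\SS$ be the closed convex hull of the states it visits. Since $\sigma$ is convex and $\ZZ$ is convex and compact, $\SS$ is $(1,2\kappa)$-contractive. With the same inputs, each successor $y$ at level $\kappa$ satisfies $y\oplus(\kappa/R)\SS\subseteq\SS$. Hence $\SS$ is $(1-\kappa/R,\kappa)$-contractive.

Like the set-valued dynamics behind a tube, \eqref{eq:contractive} lets the model error change at every step. Controllers that exploit the constancy of $\Theta$, for instance by learning it online, are not part of the benchmark.

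\section{Reweighted Predictive Control}\label{sec:controller}

A \emph{plan} from $x$ is a sequence $v(0),\dots,v(N-1)$ of state-input vectors such that
\begin{equation}\label{eq:plan}
\begin{aligned}
&\Pi v(0)=x,\qquad \Th v(N-1)\in\tfrac14\WW,\\
&\Pi v(a+1)=\Th v(a),\quad a=0,\dots,N-2 .
\end{aligned}
\end{equation}
The convex set of plans from $x$ is denoted by $\PP(x)$. We set $v(a)=0$ for all other indices $a$.

The controller computes one nominal plan, and then adds one correction plan for each prediction error it observes. The nominal plan $z$ is a minimizer of
\begin{equation}\label{eq:nominal}
\begin{aligned}
J=\min_{z\in\PP(x(0))}\;&\sum_{a=0}^{N-1}\sigma(z(a))^2\\
\text{s.t.}\quad&z(a)\in(1-\eta)\ZZ,\quad a=0,\dots,N-1.
\end{aligned}
\end{equation}
Note that $J\ge N$. Let $\Lambda=\lceil\log_2(2qN)\rceil$, and pick a rational $\rho>0$ with
\begin{equation}\label{eq:rho}
1\le256\,\Lambda J\rho^2/\eta^2\le3 .
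\end{equation}
For $i\in\ZN$ and $j=1,\dots,q$, a plan $v$ started at time $t$ is assigned the \emph{load}
\begin{equation}\label{eq:load}
\ell^t_{ij}(v)=64\Lambda\Big(\frac{J}{\eta^2}\big(h_j^\top v([i-t])\big)^2+\sum_{a=0}^{N-1}\nu(v(a))^2\Big).
\end{equation}
The first term measures how much the plan uses constraint $j$ at the time congruent to $i$. The second measures the further uncertainty that the plan generates.

At time $0$, the input part of $z(0)$ is applied. Later times are divided into blocks $I_b=\{bN+1,\dots,bN+N\}$, $b\geq0$. At each time $k\ge1$ the controller performs four steps.
\begin{enumerate}
\item If $k$ is the first time of a block, set all counters $L_{ij}$ to zero.
\item Write the prediction error as
\begin{equation}\label{eq:innov}
x(k)-\Pi\Big(z(k)+\sum_{t=1}^{k-1}s_tv_t(k-t)\Big)=s_ke_k,
\end{equation}
with $e_k\in\WW$ and $s_k\ge0$ as small as possible. Take $e_k=0$ if $s_k=0$.
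\item Compute a minimizer $v_k$ of
\begin{equation}\label{eq:online}
\begin{aligned}
\min_{v\in\PP(e_k)}\;&\sum_{i,j}2^{\lfloor L_{ij}\rfloor}\,\ell^k_{ij}(v)\\
\text{s.t.}\quad&v(a)\in\rho\ZZ,\quad a=0,\dots,N-1,
\end{aligned}
\end{equation}
and add $\ell^k_{ij}(v_k)$ to each $L_{ij}$.
\item Apply the input part of
\begin{equation}\label{eq:law}
\xi(k)=z(k)+\sum_{t=1}^{k}s_tv_t(k-t).
\end{equation}
\end{enumerate}
By \eqref{eq:innov}, the state part of \eqref{eq:law} is the measured state. Only the last $N$ corrections have to be stored. The closed loop has the following guarantee.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:N} hold, and define
\begin{equation}\label{eq:kappa}
\kappa^*=16\sqrt{N\Lambda\Big(\frac{3(1+\ln N)^2}{\eta^2}+15(1+\ln T)\Big)} .
\end{equation}
Let $x(0)\in(1-\eta)\,\CC(\lambda,\kappa^*)$. Then problem \eqref{eq:nominal} is feasible and, along every trajectory of \eqref{eq:model} at level $1$, problem \eqref{eq:online} is feasible for all $k\geq1$ and
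$$
\xi(k)\in z(k)\oplus\eta\ZZ\subseteq\ZZ,\qquad k\ge0 .
$$
In particular, $\xi(k)\in\eta\ZZ$ for all $k\ge N$.
\end{theorem}
\emph{Proof.} Given in the Appendix.

By Proposition \ref{prop:models}, the conclusion applies to the plant \eqref{eq:sys}. With model (c), it also gives a comparison across uncertainty representations. Suppose that some method makes a set $\SS$ robustly $\lambda$-contractive within the constraints for the noise bound $(2\kappa^*+1)\overline w$, using any enclosure of $\Sigma(2\kappa^*+1)$, or this polytope itself. Then $\SS\subseteq\CC(\lambda,\kappa^*)$ by \eqref{eq:sandwich}, and the proposed controller is safe on $(1-\eta)\SS$ for the noise bound $\overline w$.

After introducing the vectors $g$ of \eqref{eq:nu} and bounds on their entries, \eqref{eq:nominal} and \eqref{eq:online} are convex quadratic programs with $O(NT)$ variables and $O(N(q+T))$ constraints. For rational data, each is solvable in polynomial time \cite{kozlov}. The set $\CC(\lambda,\kappa^*)$ is never computed. Accordingly, feasibility of \eqref{eq:nominal} does not by itself certify safety. The next section shows that this feature cannot be avoided.

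\section{Complexity results}\label{sec:limits}

In this section $\eta=1/2$. An instance consists of rational values of the data, $\overline w$, the constraints, $x(0)$, $\lambda$ and $N$, satisfying Assumption \ref{as:N}. Its size $\beta$ is its number of bits, with $N$ written in unary. A controller is called \emph{polynomial} if a deterministic algorithm computes $u(0)$ from the instance in time polynomial in $\beta$. No limit is placed on the later steps. Theorem \ref{thm:main} provides a polynomial controller with conservatism $O(N^{1/2}\log^{3/2}\beta)$.

\begin{theorem}\label{thm:lower}
Suppose that $\mathrm{NP}\not\subseteq\mathrm{QP}$, and fix $\varepsilon\in(0,1/2]$ and $c\ge0$. No polynomial controller has conservatism $O(N^{1/2-\varepsilon}\log^c\beta)$. This holds for model (a), with box constraints, on data made of $n+m$ separate transitions for which the interval matrix equals $\Sigma(1)$.
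\end{theorem}
\emph{Proof.} Given in the Appendix.

In the instances used for the proof, the first input selects between a model error of size $1$ at a single step and an error of size about $N^{-1/2}$ at each of about $N$ steps. It is computationally hard to tell which one can be absorbed, and a wrong choice costs about $\sqrt N$. The two profiles have the same Euclidean norm, which explains the quadratic cost in \eqref{eq:nominal}.

The last result concerns two natural ways of strengthening Theorem \ref{thm:main}. For an interval matrix with an arbitrary radius $\Delta\ge0$, contractive sets and conservatism are defined as before, with \eqref{eq:model} replaced by
\begin{equation}\label{eq:general}
x(k+1)\in\Th\xi(k)\oplus\kappa\ibox{\overline w+\Delta|\xi(k)|}.
\end{equation}
The instance then lists $\Th$ and $\Delta$ in place of the data.

\begin{theorem}\label{thm:limits}
Suppose that $\mathrm{NP}\not\subseteq\mathrm{QP}$, fix $c\geq0$, and let $\kappa=(N\log\beta)^c$.
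\begin{itemize}
\item[i)] For model (a), no deterministic polynomial-time test accepts all instances with $x(0)\in\frac12\CC(\lambda,\kappa)$ and rejects all instances on which no causal controller enforces \eqref{eq:constraint} at level $1$.
\item[ii)] No polynomial controller has conservatism $\kappa$ on all systems \eqref{eq:general} with $\operatorname{rank}\Delta=2$.
\end{itemize}
\end{theorem}
\emph{Proof.} Given in the Appendix.

Part i) is akin to the hardness results for set containment in \cite{kulmburg}. It applies to every scheme that is set up and solved in polynomial time and whose initial feasibility implies safety. Part ii) shows that Theorem \ref{thm:main} depends on the rank-one radius $\overline wd^\top$.

\section{Conclusions}\label{sec:conclusions}

For data-driven models with box disturbances and symmetric polytopic constraints, one quadratic program per step competes with every robustly contractive feedback law, up to a factor $\sqrt N$ times logarithms in the noise bound and a factor $1-\eta$ in the domain. If $\mathrm{NP}\not\subseteq\mathrm{QP}$, the exponent is the best possible for polynomial controllers, whatever uncertainty representation they use. These are worst-case results on orders of growth. The constant in \eqref{eq:kappa} is large, and no advantage over existing tubes is claimed on small examples. Asymmetric constraints, and a comparison with controllers that learn the constant plant online, are not covered.

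\appendix

\subsection{Auxiliary material}

In Lemmas \ref{lem:plans}--\ref{lem:offline}, the hypotheses of Theorem \ref{thm:main} are in force and $\kappa=\kappa^*\geq1$. For each $x\in\CC(\lambda,\kappa)$, fix an input $\pi(x)$ satisfying \eqref{eq:contractive}. Given any deterministic sequence $e_1,e_2,\dots$ in $\WW$, define $y_0=x(0)/(1-\eta)$ and
\begin{equation}\label{eq:process}
\begin{aligned}
\zeta_t&=(y_t,\pi(y_t)),\qquad\sigma_t=\sigma(\zeta_t),\\
y_{t+1}&=\lambda^{-1}\big(\Th\zeta_t+\kappa\,\sigma_t\,\epsilon_{t+1}e_{t+1}\big).
\end{aligned}
\end{equation}
By \eqref{eq:contractive}, $y_t\in\CC(\lambda,\kappa)$ and $\zeta_t\in\ZZ$ for all $t$. For $1\le t\le\tau$, set $D_{t,\tau}=\EE_t\zeta_\tau-\EE_{t-1}\zeta_\tau$.

\begin{lemma}\label{lem:plans}
Problem \eqref{eq:nominal} is feasible, and $J\le\sum_{a=0}^{N-1}\EE\sigma_a^2$. Moreover, for every $t\geq1$ and every realization of the signs,
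\begin{equation}\label{eq:vtilde}
\tilde v_t(a)=\frac{\lambda^{a+1}\epsilon_t}{\kappa\,\sigma_{t-1}}\,D_{t,t+a},\qquad a=0,\dots,N-1,
\end{equation}
is a plan from $e_t$. In particular, $\PP(e)\neq\emptyset$ for all $e\in\WW$.
\end{lemma}
\emph{Proof.} From \eqref{eq:process}, $\lambda\,\EE y_{a+1}=\Th\,\EE\zeta_a$. Thus $\bar z(a)=(1-\eta)\lambda^a\EE\zeta_a$ starts from $x(0)$, follows the dynamics in \eqref{eq:plan} and lies in $(1-\eta)\ZZ$. Also $\Th\bar z(N-1)=(1-\eta)\lambda^N\EE y_N\in\frac14\WW$ by Assumption \ref{as:N}. So $\bar z$ is feasible, and Jensen's inequality gives $\sigma(\bar z(a))^2\le\EE\sigma_a^2$.

Since $\epsilon_{\tau+1}$ is independent of the earlier signs,
$$
\lambda\Pi D_{t,t}=\kappa\sigma_{t-1}\epsilon_te_t,\qquad\lambda\Pi D_{t,\tau+1}=\Th D_{t,\tau}.
$$
This gives the initial condition and the dynamics of $\tilde v_t$. The vector $D_{t,t+N}$ is half the difference of two points of $\ZZ$, so it lies in $\ZZ$ by symmetry. As $\kappa\sigma_{t-1}\ge1$, we get $\Th\tilde v_t(N-1)\in\lambda^{N+1}\XX\subseteq\frac14\WW$. \qed

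For weights $p_{ij}\ge0$, $i\in\ZN$, $j=1,\dots,q$, with sum $\|p\|_1$, define
$$
V^p_t(v)=\sum_{a=0}^{N-1}\Big(\frac J{\eta^2}\sum_{j}p_{[t+a],j}\big(h_j^\top v(a)\big)^2+\nu(v(a))^2\Big).
$$
The next lemma shows that costly disturbance directions cannot be available at all times.

\begin{lemma}\label{lem:stationary}
Suppose that $\gamma\geq0$ and $e_1,e_2,\ldots\in\WW$ satisfy $V^p_t(v)\ge\gamma$ for all $t\ge1$ and all $v\in\PP(e_t)$. Then
$$
\kappa^2\gamma\le3\|p\|_1/\eta^2+2\Gamma .
$$
\end{lemma}
\emph{Proof.} Run \eqref{eq:process} with these directions. Applying the hypothesis to \eqref{eq:vtilde} and using $\lambda\le1$,
\begin{equation}\label{eq:pathwise}
\kappa^2\gamma\,\sigma_{t-1}^2\le V_t^p(D_{t,t},\dots,D_{t,t+N-1}).
\end{equation}
For each $\tau$ and $j$, Proposition \ref{prop:mart} yields
$$
\sum_{t=1}^{\tau}\EE(h_j^\top D_{t,\tau})^2\le1,\qquad\sum_{t=1}^{\tau}\EE\,\nu(D_{t,\tau})^2\le\Gamma\,\EE\sigma_\tau^2 .
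$$
Let $U_b=\sum_{\tau=0}^{bN-1}\EE\sigma_\tau^2$. Take expectations in \eqref{eq:pathwise}, sum over $t=1,\dots,bN$, and group the terms by $\tau=t+a<(b+1)N$. This gives
$$
\kappa^2\gamma\,U_b\le(b+1)\|p\|_1J/\eta^2+\Gamma U_{b+1},\qquad b\ge1 .
$$
The sum $\bar U=\sum_{b\ge1}2^{-b}U_b$ is finite because $\ZZ$ is bounded, and $\bar U\ge U_1\ge J$ by Lemma \ref{lem:plans}. Multiplying the last inequality by $2^{-b}$ and summing over $b$, we obtain $\kappa^2\gamma\bar U\le3\|p\|_1J/\eta^2+2\Gamma\bar U$. Dividing by $\bar U$ completes the proof. \qed

It follows that every block of prediction errors can be corrected with small loads, if the plans are chosen in hindsight.

\begin{lemma}\label{lem:offline}
For every block $I_b$ and all $e_t\in\WW$, $t\in I_b$, there are plans $v_t^*\in\PP(e_t)$ such that
\begin{equation}\label{eq:offline}
\sum_{t\in I_b}\ell^t_{ij}(v_t^*)<\tfrac14\qquad\text{for all }i,j .
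\end{equation}
\end{lemma}
\emph{Proof.} We use the following alternative \cite{fan}. If finitely many real convex functions on a nonempty convex set are never all negative, then some convex combination of them is nonnegative on the whole set.

Suppose that \eqref{eq:offline} has no solution. For $\|p\|_1=1$ one has $\sum_{i,j}p_{ij}\ell_{ij}^t=64\Lambda V^p_t$. The alternative therefore provides weights $p$ with $\|p\|_1=1$ and
\begin{equation}\label{eq:dual}
\sum_{t\in I_b}\gamma_t\ge\frac1{256\Lambda},\qquad\gamma_t=\inf_{v\in\PP(e_t)}V_t^p(v).
\end{equation}
Let $\gamma_{(1)}\ge\dots\ge\gamma_{(N)}$ be these values in decreasing order. Fix $k\in\{1,\dots,N\}$, and let $I\subseteq I_b$ consist of $k$ times with $\gamma_t\ge\gamma_{(k)}$.

Set $m_k=\lfloor(N/k)\ln N\rfloor+1\le(N/k)(1+\ln N)$. If $m_k$ translates of $I$ modulo $N$ are drawn independently and uniformly, a given residue is missed with probability at most $\mathrm e^{-km_k/N}<1/N$. Hence there are shifts $a_1,\dots,a_{m_k}$ such that the sets $I+a_l$ cover all residues. Define
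$$
p'_{ij}=\sum_{l=1}^{m_k}p_{[i-a_l],j},\qquad\text{so that }\|p'\|_1=m_k .
$$
For each $t\ge1$, choose $t'\in I$ and $l$ with $[t]=[t'+a_l]$, and put $e'_t=e_{t'}$. Then $V_t^{p'}\ge V_{t'}^p\ge\gamma_{(k)}$ on $\PP(e'_t)$. Lemma \ref{lem:stationary} gives $\kappa^2\gamma_{(k)}\le3m_k/\eta^2+2\Gamma$. Summing over $k$,
$$
\kappa^2\sum_{t\in I_b}\gamma_t\le N\Big(\frac{3(1+\ln N)^2}{\eta^2}+2\Gamma\Big)<\frac{\kappa^2}{256\Lambda},
$$
by \eqref{eq:kappa} and $2\mathrm e^2<15$. This contradicts \eqref{eq:dual}. \qed

The lower bounds rely on a one-step disturbance rejection problem whose value is hard to estimate.

\begin{lemma}\label{lem:gadget}
Given a Boolean formula $\varphi$ of length at most $K$, one can compute in time $2^{\plog K}$ rational matrices $G,H$ and an integer $\bar u\in[1,2^{\plog K}]$ with the following properties. The number
$$
\vartheta=\max_{\|y\|_\infty\le1}\;\min_u\|Gy+Hu\|_\infty
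$$
equals $1$ if $\varphi$ is satisfiable, and is at most $1/K$ otherwise. For every $y$, some minimizer satisfies $\|u\|_\infty\le\bar u\|y\|_\infty$. If $\varphi$ is satisfiable, there are vectors $f,y^*$ with
\begin{equation}\label{eq:witness}
\|f\|_1\le1,\;\;\|y^*\|_\infty\le1,\;\; f^\top H=0,\;\; f^\top Gy^*=1 .
\end{equation}
\end{lemma}
\emph{Proof.} By the PCP theorem \cite{almss} and standard reductions \cite{py}, $\varphi$ can be mapped in polynomial time to not-all-equal clauses with three literals each. All of them can be satisfied if $\varphi$ is satisfiable. Otherwise every assignment violates a fixed positive fraction. Form a multigraph on the literals that gives each clause six edges: the triangle on its literals, and one edge from each of them to its negation. At most five of the six are cut. Five are cut exactly when the three literals are separated from their negations and are not all on one side. So the largest fraction $\chi$ of edges in a cut is $5/6$ if $\varphi$ is satisfiable, and at most $5/6-\varepsilon_0$ otherwise, for an absolute constant $\varepsilon_0>0$.

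Let the multigraph have $n_e$ edges and no isolated vertices, and let $\omega_i=\deg(i)/(2n_e)$. Consider vectors $g$ with one entry $g_i$ per vertex and an extra entry $g_0$. Let $Qg$ list the numbers $\omega_i(g_i\pm g_0)/2$. Let $Pg$ list $g_0$ and the numbers $(g_i-g_j)/(2n_e)$, one per edge. With $E=\sum_i\omega_i\max\{|g_i|-|g_0|,0\}$,
$$
\|Qg\|_1=|g_0|+E,\qquad\|Pg\|_1\le(1+\chi)|g_0|+E .
$$
For the inequality, clip each $g_i$ to $[-|g_0|,|g_0|]$. This changes $\|Pg\|_1$ by at most $E$, and by convexity the clipped value is largest when all $g_i=\pm g_0$. A maximum cut gives equality with $E=0$. Hence $\max_{g\neq0}\|Pg\|_1/\|Qg\|_1=1+\chi$.

This ratio is multiplicative under Kronecker products: the upper bound follows by replacing $P$ with $Q$ in one factor at a time, and product vectors attain it. Replace $P$ by $(6P/11)^{\otimes k}$ and $Q$ by $Q^{\otimes k}$. For a suitable $k=O(\log K)$, the ratio becomes $1$ if $\varphi$ is satisfiable and at most $1/K$ otherwise.

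The original $Q$ has a left inverse with entries $0$ and $\pm1/\omega_i$. Let $Q^-$ be its $k$-th Kronecker power, and set
$$
G=(PQ^-)^\top,\qquad H=I-(QQ^-)^\top .
$$
The matrix $H$ is a projection onto $\ker Q^\top$. By duality,
\begin{align*}
\min_u\|Gy+Hu\|_\infty&=\max\{f^\top Gy:\,f=Qg,\;\|f\|_1\le1\}\\
&=\max\{y^\top Pg:\,\|Qg\|_1\le1\}.
\end{align*}
Maximizing over $y$ shows that $\vartheta$ equals the ratio above, and gives \eqref{eq:witness}. A minimizer $u$ can be replaced by $Hu$, after which $\|u\|_\infty\le2\|Gy\|_\infty$. So $\bar u$ can be taken as twice the largest absolute row sum of $G$, rounded up. \qed

\subsection{Proof of Proposition \ref{prop:mart}}

Inequality \eqref{eq:mart1} follows from the orthogonality of martingale differences. For \eqref{eq:mart2}, let $\alpha=1+1/(1+\ln T)$, and define $\nu_\alpha$ as in \eqref{eq:nu} with $\|g\|_\alpha$ in place of $\|g\|_1$. Since $T^{1-1/\alpha}\le\mathrm e$, one has $\nu_\alpha\le\nu\le\mathrm e\,\nu_\alpha$. For $1<\alpha\le2$ and all vectors $g,g'$, it is known \cite{bcl} that
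$$
\tfrac12\big(\|g+g'\|_\alpha^2+\|g-g'\|_\alpha^2\big)\ge\|g\|_\alpha^2+(\alpha-1)\|g'\|_\alpha^2 .
$$
The same inequality holds for $\nu_\alpha$ and any vectors $\xi,\xi'$: choose $g\pm g'$ as minimizers for $\xi\pm\xi'$, and note that $Fg=C\xi$ and $Fg'=C\xi'$.

Given the first $t-1$ signs, $D_t$ takes two opposite values with equal probability. Therefore
$$
\EE\,\nu_\alpha(\EE_t\zeta)^2\ge\EE\,\nu_\alpha(\EE_{t-1}\zeta)^2+(\alpha-1)\,\EE\,\nu_\alpha(D_t)^2 .
$$
Summing over $t$ and returning to $\nu$ gives \eqref{eq:mart2}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{Step 1 (feasibility).} Problem \eqref{eq:nominal} is feasible by Lemma \ref{lem:plans}. Loads are nonnegative, so each plan $v_t^*$ of Lemma \ref{lem:offline} has all its loads below $1/4$. By \eqref{eq:rho} and \eqref{eq:load}, it satisfies $v_t^*(a)\in\rho\ZZ$ for all $a$. The directions in that lemma are arbitrary. Hence \eqref{eq:online} is feasible for every $e_k\in\WW$, and the closed loop is defined for all times, whatever the values of $s_k$.

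\textbf{Step 2 (loads).} Fix a closed-loop trajectory and a block $I_b$. Let $v_t^*$ be the plans given by Lemma \ref{lem:offline} for the directions that occur in this block. By optimality in \eqref{eq:online}, a weighted average of the loads of $v_t$ is at most the same average for $v_t^*$, hence at most $1/4$. The second term of \eqref{eq:load} is common to all loads, so it contributes at most $1/4$. The first term contributes at most $3/4$ by \eqref{eq:rho}. Thus $\ell_{ij}^t(v_t)\le1$.

Let $L_{ij}$ be the counters just before the update at time $t$, and let $\bar L_{ij}\ge L_{ij}$ be their values at the end of the block. Since $2^\ell-1\le\ell$ on $[0,1]$, the update increases $\sum_{i,j}2^{L_{ij}}$ by at most
\begin{align*}
\sum_{i,j}2^{L_{ij}}\ell^t_{ij}(v_t)&\le2\sum_{i,j}2^{\lfloor L_{ij}\rfloor}\ell^t_{ij}(v_t)\\
&\le2\sum_{i,j}2^{\bar L_{ij}}\ell^t_{ij}(v_t^*).
\end{align*}
Let $\Psi=\sum_{i,j}2^{\bar L_{ij}}$. Summing over $t\in I_b$ and using \eqref{eq:offline} gives $\Psi-qN\le\Psi/2$. Hence $\bar L_{ij}\le\Lambda$, and \eqref{eq:load} implies, for all $i,j$,
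\begin{align}
\sum_{t\in I_b}\big(h_j^\top v_t([i-t])\big)^2&\le\frac{\eta^2}{64J},\label{eq:bound1}\\
\sum_{t\in I_b}\sum_{a=0}^{N-1}\nu(v_t(a))^2&\le\frac1{64}.\label{eq:bound2}
\end{align}

\textbf{Step 3 (prediction errors).} Put $s_t=0$ and $v_t=0$ for $t\le0$. By \eqref{eq:plan}, \eqref{eq:innov} and \eqref{eq:law},
\begin{align*}
s_ke_k={}&x(k)-\Th\xi(k-1)+s_{k-N}\Th v_{k-N}(N-1)\\
&+1_{\{k=N\}}\Th z(N-1).
\end{align*}
At level $1$, $x(k)-\Th\xi(k-1)\in\sigma(\xi(k-1))\WW$. The triangle inequality for $\nu$ and the terminal condition in \eqref{eq:plan} give
\begin{align*}
s_k\le{}&\sigma(z(k-1))+\tfrac14\,1_{\{k=N\}}+\tfrac14s_{k-N}\\
&+\sum_{t=k-N}^{k-1}s_t\,\nu(v_t(k-1-t)).
\end{align*}
Let $S_b=(\sum_{k\in I_b}s_k^2)^{1/2}$, with $I_{-1}=\emptyset$ and $S_{-1}=0$, and take Euclidean norms over $k\in I_b$. The first term contributes $\sqrt J$ for $b=0$, and $\sqrt N\le\sqrt J$ otherwise. The second contributes at most $1/4\le\sqrt J$, and the third contributes $S_{b-1}/4$. By the triangle inequality, the Cauchy--Schwarz inequality and \eqref{eq:bound2}, the last sum contributes at most
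$$
\sum_{t\in I_{b-1}\cup I_b}s_t\Big(\sum_a\nu(v_t(a))^2\Big)^{1/2}\le\frac{S_{b-1}+S_b}8 .
$$
Therefore $\frac78S_b\le2\sqrt J+\frac38S_{b-1}$. By induction, $S_b\le4\sqrt J$ for all $b$.

\textbf{Step 4 (constraints).} The nonzero corrections in \eqref{eq:law} have $k-N<t\le k$, so they belong to at most two blocks. Applying the Cauchy--Schwarz inequality and \eqref{eq:bound1} with $i=[k]$ in each block,
$$
\big|h_j^\top(\xi(k)-z(k))\big|\le2\cdot4\sqrt J\cdot\frac{\eta}{8\sqrt J}=\eta .
$$
Since $z(k)\in(1-\eta)\ZZ$ for all $k$, and $z(k)=0$ for $k\geq N$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use the following way of checking \eqref{eq:contractive}. Call \emph{scaled system} the system obtained by dividing all successors in \eqref{eq:model} by $\lambda$. If a causal policy keeps the scaled system at level $\kappa$ in $\ZZ$ from $x^o$, then the states it visits form a $(\lambda,\kappa)$-contractive set, and so $x^o\in\CC(\lambda,\kappa)$.

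\textbf{Step 1 (instance).} Let $\varphi_1,\varphi_2$ be formulas of length at most $K\ge300$. Let $G_l,H_l,\vartheta_l$, $l=1,2$, be given by Lemma \ref{lem:gadget}, with a common $\bar u$. Pad $G_1,G_2$ with zero columns to the same width. Set
$$
M=K^2,\qquad\lambda=1-\frac1{2M},\qquad\kappa_0=\frac K{300}.
$$
The state consists of scalars $b_0,\dots,b_M$ and vectors $y,o_1,o_2$. The input consists of a scalar $u_0$ and vectors $u_1,u_2$. The matrix $\Th$ describes the dynamics
\begin{align*}
&b_0^+=0,\quad b_1^+=b_0+u_0,\quad b_{i+1}^+=b_i\;\;(1\le i<M),\\
&y^+=0,\quad o_1^+=G_1y+H_1u_1,\\
&o_2^+=(1-1/M)\,o_2+G_2y+H_2u_2 .
\end{align*}
The box $\ZZ$ is defined by
\begin{gather*}
|b_i|\le3,\quad\|y\|_\infty\le4,\quad\|o_1\|_\infty\le17/K,\quad\|o_2\|_\infty\le33,\\
|u_0|\le1,\qquad\|u_1\|_\infty,\|u_2\|_\infty\le4\bar u .
\end{gather*}
Let $\delta=M^{-3}/(1+\max_{\xi\in\ZZ}\|\xi\|_1)$. The entries of $\kappa_0\overline w$ are $\delta$ for $y$ and $\delta^2$ for the other states. The entries of $d$ are $1/\delta$ for $u_0$, $1/(K\delta)$ for $b_1,\dots,b_M$, and $1$ otherwise. The data $\Phi=\operatorname{diag}(d)^{-1}$ and $X_+=\Th\Phi$ produce this model, and $\Sigma(1)=\Th\oplus\ibox{\overline wd^\top}$.

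At level $\kappa_0$, each entry of $y$ receives a perturbation bounded by $\mu=\delta\sigma(\xi)$, and each other state receives one bounded by $\delta\mu$. With $\mu_0=|u_0|+K^{-1}\sum_{i=1}^M|b_i|$, one always has $\mu\geq\mu_0$, while
\begin{equation}\label{eq:mu}
\mu\le\mu_0+M^{-3},\qquad\delta\mu\le M^{-3}\qquad\text{on }\ZZ .
\end{equation}
Let $x^o$ have $b_0=1$ and all other entries zero, and let $x(0)=x^o/2$. Since $\lambda^{2M}\le1/2$, Assumption \ref{as:N} holds with $N=2M\lceil\log_2(132\kappa_0/\delta^2)\rceil$. Thus $N\le K^2\plog K$, and the instance is built in time $2^{\plog K}$.

\textbf{Step 2 (benchmark).} We show that $x^o\in\CC(\lambda,\kappa_0)$ if at least one formula is unsatisfiable. In the scaled system, let $u_1,u_2$ be the minimizers of Lemma \ref{lem:gadget}, and let $u_0(t)=0$ for $t\ge1$. Take $u_0(0)=-1$ if $\varphi_1$ is unsatisfiable, and $u_0(0)=0$ otherwise. We argue by induction on time, so that \eqref{eq:mu} is available at all earlier steps. Note that $\lambda^{-1}\le\lambda^{-M}\le2$ and $(1-1/M)/\lambda\le\lambda$.

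Each $b_i$ contains at most $M+1$ perturbations, each amplified by at most $4$. Their total is at most $8/M^2$. In addition, if $u_0(0)=0$, the initial pulse contributes $\lambda^{-t}\le2$ to $b_t(t)$ for $1\le t\le M$. Hence $|b_i|\le3$, and
$$
\mu(t)\le\begin{cases}1_{\{t=0\}}+2/M,&\text{if }u_0(0)=-1,\\4/K,&\text{if }u_0(0)=0.\end{cases}
$$
It follows that $\|y(t+1)\|_\infty\le2\mu(t)\le4$, so the input bounds hold. Moreover $\|o_l(1)\|_\infty\le2M^{-3}$, and
\begin{align*}
\|o_1(t+2)\|_\infty&\le4\vartheta_1\mu(t)+2M^{-3},\\
\|o_2(t+2)\|_\infty&\le\lambda\|o_2(t+1)\|_\infty+4\vartheta_2\mu(t)+2M^{-3}.
\end{align*}
If $u_0(0)=-1$, then $\vartheta_1\le1/K$ and $\vartheta_2\le1$. This gives $\|o_1\|_\infty\le9/K$ and $\|o_2\|_\infty\le4+2M(8/M+2M^{-3})\le21$. If $u_0(0)=0$, then $\vartheta_1\le1$ and $\vartheta_2\le1/K$. This gives $\|o_1\|_\infty\le17/K$ and $\|o_2\|_\infty\le2M(16/M+2M^{-3})\le33$. All constraints hold in both cases.

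\textbf{Step 3 (first input).} Consider now the unscaled system at level $1$, from $x(0)=x^o/2$, and perturb only $y$. Any perturbation with entries bounded by $\mu_0/\kappa_0$ is admissible.

Suppose that $|u_0(0)|\ge1/4$ and $\varphi_1$ is satisfiable. With $f,y^*$ from \eqref{eq:witness}, the choice $y(1)=75y^*/K$ is admissible. It yields $f^\top o_1(2)=75/K$ for all inputs, which violates the bound on $o_1$.

Suppose that $|u_0(0)|<1/4$ and $\varphi_2$ is satisfiable. Then $|b_t(t)|>1/4$ for $t=1,\dots,M$. With the vectors $f,y^*$ of $\varphi_2$, the choice $y(1)=0$ and $y(t+1)=75y^*/M$ for $t=1,\dots,M$ is admissible. For all inputs it yields
$$
f^\top o_2(M+2)=75\big(1-(1-1/M)^M\big)>33,
$$
which violates the bound on $o_2$.

\textbf{Step 4 (deciding satisfiability).} Assume that a polynomial controller has conservatism $O(N^{1/2-\varepsilon}\log^c\beta)$. On these instances the bound is at most $K^{1-2\varepsilon}\plog K$, which is below $\kappa_0$ for large $K$. Run the controller, and discard $\varphi_1$ if $|u_0(0)|\ge1/4$ and $\varphi_2$ otherwise. By Steps 2 and 3, if at least one formula is unsatisfiable, the discarded one is unsatisfiable. Consequently, if at least one is satisfiable, the retained one is satisfiable.

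Given a formula $\varphi$, apply this rule to the two formulas obtained by fixing its first variable, and repeat on the retained one, as in \cite{selman}. When all variables are fixed, the resulting assignment satisfies $\varphi$ if and only if $\varphi$ is satisfiable. The total time is $2^{\plog K}$, so $\mathrm{NP}\subseteq\mathrm{QP}$. \qed

\subsection{Proof of Theorem \ref{thm:limits}}

Both constructions use $\lambda=1/2$, so the scaled system doubles every successor. Assumption \ref{as:N} holds with $N=O(\log K)$, and $\log\beta\le\plog K$. Hence $\kappa$ is below the level $\kappa_0$ used in each part when $K$ is large.

\textbf{Part i).} Given $\varphi$, take $G,H,\bar u$ from Lemma \ref{lem:gadget} and the nominal dynamics $y^+=0$, $o^+=Gy+Hu$, with $x(0)=0$. Impose
$$
\|y\|_\infty\le4,\qquad\|o\|_\infty\le12/K,\qquad\|u\|_\infty\le4\bar u .
$$
Let $\kappa_0=K/20$. The entries of $\kappa_0\overline w$ are $1$ for $y$ and $1/K$ for $o$. All entries of $d$ equal $1/\max_{\xi\in\ZZ}\|\xi\|_1$, so that $\sigma\le2$ on $\ZZ$. The data are $\Phi=\operatorname{diag}(d)^{-1}$ and $X_+=\Th\Phi$.

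If $\varphi$ is unsatisfiable, the minimizing input keeps the scaled system at level $\kappa_0$ within $\|y\|_\infty\le4$ and $\|o\|_\infty\le2(4/K+2/K)$. Thus $0\in\CC(\lambda,\kappa_0)$, and the test accepts. If $\varphi$ is satisfiable, $y(1)=20y^*/K$ is admissible at level $1$ and forces $\|o(2)\|_\infty\ge20/K$, so the test rejects. This decides satisfiability in time $2^{\plog K}$.

\textbf{Part ii).} Given $\varphi_1,\varphi_2$, take the nominal dynamics
$$
b_0^+=0,\quad b_1^+=b_0+u_0,\quad y_l^+=0,\quad o_l^+=G_ly_l+H_lu_l,
$$
for $l=1,2$. Impose $|b_0|,|b_1|\le4$, $|u_0|\le1$ and
$$
\|y_l\|_\infty\le10,\qquad\|o_l\|_\infty\le30/K,\qquad\|u_l\|_\infty\le10\bar u .
$$
Let $\kappa_0=K/150$ and $\kappa_0\overline w=\1/K$. The matrix $\kappa_0\Delta$ has entries $1$ from $u_0$ to $y_1$ and from $b_1$ to $y_2$, and zeros elsewhere. It has rank two. Let $x^o$ have $b_0=1$ and all other entries zero, and let $x(0)=x^o/2$.

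Suppose that at least one formula is unsatisfiable. Apply the policy of Step 2 in the proof of Theorem \ref{thm:lower} to the scaled version of \eqref{eq:general} at level $\kappa_0$. Then $|b_0(t)|\le2/K$ for $t\geq1$. The norms of $(b_1,y_1,y_2,o_1,o_2)$ are bounded, in this order, by
\begin{align*}
&(6/K,\;4,\;14/K,\;10/K,\;30/K)&&\text{if }u_0(0)=-1,\\
&(4,\;2/K,\;10,\;6/K,\;22/K)&&\text{if }u_0(0)=0 .
\end{align*}
Hence $x^o\in\CC(\lambda,\kappa_0)$.

At level $1$, perturb only $y_1$ or $y_2$. If $|u_0(0)|\ge1/4$ and $\varphi_1$ is satisfiable, $y_1(1)=y^*/(4\kappa_0)$ forces $\|o_1(2)\|_\infty\ge1/(4\kappa_0)>30/K$. If $|u_0(0)|<1/4$ and $\varphi_2$ is satisfiable, then $|b_1(1)|>1/4$, and $y_2(2)=y^*/(4\kappa_0)$ forces the same violation on $o_2(3)$. Step 4 in the proof of Theorem \ref{thm:lower} now gives $\mathrm{NP}\subseteq\mathrm{QP}$. \qed

\end{document}
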